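\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{On Monotone Order Quantities in Transshipment Games: Exact Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When identical newsvendors with independent normal demands transship, their optimal quantity is monotone in the size of the coalition. This note determines how far normality can be relaxed, for independent demands with a common regular density whose median is its mean. In over- and under-mean games, bounded symmetric unimodal demands can put any finite number of the quantities in any order. The weakest moment condition that forces monotonicity for all large sizes changes at the cut value of the transportation cost: it is a second moment below the cut, the moment $y^3/(\log y)^2$ at the cut, and an exponential moment above it. In mean games, among moment functions with a mild convexity property, the criterion is the divergence of a logarithmic integral. Smooth counterexamples show that none of the four conditions can be weakened.
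\end{abstract}

\section{Introduction}

A coalition of newsvendors who transship their leftovers has to revise its order whenever a member joins. \citet{HKH} determined the direction of this revision for identical newsvendors with normal demands. The optimal quantity per member, $X_n$, decreases with the size $n$ in over-mean games, increases in under-mean games, and equals the mean demand in mean games. They also found a cut value for the transportation cost: with independent demands, $X_n$ tends to the mean exactly when this cost does not exceed the cut.

Some of this is known to survive without normality. The peakedness theorem of \citet{Proschan} gives monotonicity for symmetric log-concave demands, and \citet{Ibragimov} extends peakedness to convolutions with symmetric stable laws of index above one. \citet{Zhang} carries results of \citet{Dong} on the effect of transshipment over to general distributions. On the other hand, pooling skewed demands can raise inventories \citep{Gerchak,Yang}, and heavy tails change the growth rate of the pooled safety stock \citep{Bimpikis}. The closest result on monotonicity for large $n$ is that of \citet{Mattei}. Under exponential moment and regularity assumptions, they show that the probability that a sample mean exceeds a fixed level above its expectation eventually decreases. To our knowledge, the assumptions on the tails that are really needed to make $X_n$ monotone have not been identified.

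We identify them for independent demands with a regular density, and find that they depend on the position of the transportation cost relative to the cut. Section 2 describes the games. Section 3 gives sufficient conditions for eventual monotonicity, without assuming symmetry. Section 4 constructs the counterexamples. For over-mean games there are symmetric unimodal ones, in which $X_1,\dots,X_N$ come in a prescribed order, or in which the distance from $X_n$ to its limit grows again and again by arbitrarily large factors. For mean games, $X_n$ crosses the mean infinitely often. Section 5 shows that the two sets of results match when the median demand is the mean. The critical moments are $y^2$ below the cut, $y^3/(\log y)^2$ at the cut, and $e^{\varepsilon y}$ above it. In mean games a moment function $\Psi$ with $\log\Psi(e^s)$ eventually convex suffices if and only if $\int_1^\infty y^{-2}\log\Psi(y)\,dy=\infty$. At the cut we also obtain the best constant in the corresponding tail condition.

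\section{Transshipment Games with General Demands}

We use the model of \citet{HKH}. Each of $n$ newsvendors buys at $c$, sells at $r$ and salvages at $\nu$, where $\nu<c<r$. After demands are seen, a unit can be moved between any two members at cost $t$, where $0<t<r-\nu$. Put
\[
g=r-c,\qquad \tilde g=c-\nu,\qquad p=r-\nu-t,\qquad \lambda=t/p .
\]
The demands $D_1,D_2,\dots$ are independent copies of a variable $D$ with density $f$. We call $f$ \emph{regular} if it is bounded, is continuous and positive on an open interval, vanishes outside that interval, and has a finite mean $\mu$. Demands are regular unless we say otherwise. We measure demands and quantities from the mean, so that $\mu=0$.

Let $S_n=D_1+\dots+D_n$ and $T_n(x)=\PP(S_n>nx)$. By concavity and symmetry it is optimal for all members to order the same quantity $x$. Up to an additive constant, the expected profit is then
\[
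ngx-nt\,\E(x-D)^+-p\,\E(nx-S_n)^+ .
\]
Hence the optimal quantity $X_n$ solves $tT_1(x)+pT_n(x)=\tilde g$. Equivalently, it is the zero of
\begin{equation}\label{G}
G_n(x)=T_n(x)-\tau-\lambda\int_0^x f(y)\,dy,\qquad\text{where}\quad \tau=\frac{\tilde g-t\,\PP(D>0)}{p}.
\end{equation}
The function $G_n$ is continuous, strictly decreasing where $f>0$, and constant on either side of that interval. So the zero is unique, and $X_n-x$ has the sign of $G_n(x)$.

Replacing $D$ by $-D$ and exchanging $g$ with $\tilde g$ changes $X_n$ to $-X_n$ and $\tau$ to $1-\tau$. We may therefore assume $\tau\le1/2$. Call the demand \emph{balanced} if $\PP(D>0)=1/2$. For balanced demands $\tau$ depends only on the costs. Mean games, $g=\tilde g$, have $\tau=1/2$. Over-mean games, $g>\tilde g$, have $0<\tau<1/2$ \emph{below the cut} ($t<2\tilde g$), $\tau=0$ \emph{at the cut} ($t=2\tilde g$), and $\tau<0$ \emph{above the cut} ($t>2\tilde g$).

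Let $X_\infty=0$ if $\tau\ge0$. If $\tau<0$, let $X_\infty>0$ be the solution of $T_1(x)=\tilde g/t$. In both cases $f$ is continuous and positive near $X_\infty$, and
\begin{equation}\label{G2}
G_n(x)=T_n(x)-\lambda\int_{X_\infty}^x f(y)\,dy\qquad\text{if }\tau\le0 .
\end{equation}
Finally, write $\Delta_n(x)=T_{n+1}(x)-T_n(x)$.

\begin{lemma}\label{basic}
(a) $X_{n+1}-X_n$ has the sign of $\Delta_n(X_n)$.

(b) $X_n\to X_\infty$. If $\tau\le0$, or if $f$ is even and $\tau<1/2$, then $X_n>X_\infty$ for all $n$.

(c) For fixed costs and $n$, the quantity $X_n$ is continuous in $f$ for the $L^1$ distance. Among even densities, so is $X_\infty$.
\end{lemma}

\begin{proof}
Part (a) holds because $G_{n+1}(X_n)=\Delta_n(X_n)$. By the law of large numbers, $G_n(x)$ is eventually positive for fixed $x<X_\infty$ and eventually negative for fixed $x>X_\infty$. Also, $G_n(X_\infty)$ equals $T_n(X_\infty)>0$ if $\tau\le0$, and equals $1/2-\tau$ if $f$ is even and $\tau>0$. This gives (b). Changing $f$ by $\varepsilon$ in $L^1$ changes $T_n$ by at most $n\varepsilon$ uniformly. The defining equations have strict sign changes at their roots, which gives (c).
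\end{proof}

The equation for $X_n$, and its continuity in $f$, make sense even when the mean does not exist. We use this once, in Theorem \ref{order}.

\subsection{Inversion Formulas}

Let $\varphi$ be the characteristic function of $D$, and let $\chi(u)=\varphi(u)e^{-\ii ux}$ be that of $D-x$. The inversion formula of \citet{Gil} reads
\begin{equation}\label{GP}
T_n(x)=\frac12+\frac1{2\pi}\int_{\mathbb R}\frac{\operatorname{Im}\chi(u)^n}{u}\,du .
\end{equation}
Suppose that $V$ and $W$ are independent, that the characteristic function $\varphi_V$ is integrable, and that $\E|W|<\infty$. Integrating the density of $V$ from $-W$ to $0$ gives
\begin{equation}\label{inc}
\PP(V+W>0)-\PP(V>0)=\frac1{2\pi}\int_{\mathbb R}\varphi_V(u)\frac{\varphi_W(u)-1}{\ii u}\,du .
\end{equation}
With $\varphi_V=\chi^n$ and $\varphi_W=\chi$, where $n\ge2$, this is a formula for $\Delta_n(x)$. If $D$ has variance one and $|x|\le1$, then
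\begin{equation}\label{chi}
|\chi(u)-1|\le\min\{2,\ |ux|+u^2\}.
\end{equation}
The following standard estimate controls all our integrals.

\begin{lemma}\label{fourier}
Let $f$ have mean zero and variance one. Let $f_n$ be densities with $\int(1+y^2)|f_n-f|\to0$ and $\sup f_n=O(n)$. Let $\psi_n$ be the characteristic function of $f_n$ centered at its own mean. Then $\psi_n(v/\sqrt n)^n\to e^{-v^2/2}$ for each $v$. For every small $\delta>0$ there is $\zeta<1$ such that, for large $n$,
\[
|\psi_n(u)|\le e^{-u^2/4}\quad(|u|\le\delta),\qquad \int_{|u|>\delta}|\psi_n(u)|^{n-1}du=O(n\zeta^n).
\]
\end{lemma}

\begin{proof}
We have $\psi_n(0)=1$ and $\psi_n'(0)=0$. Moreover $\psi_n''\to\varphi''$ locally uniformly, and $\varphi''(0)=-1$. Taylor's formula gives the limit and the first bound. For the second, $|\psi_n|\to|\varphi|$ uniformly, $\sup_{|u|\ge\delta}|\varphi|<1$, and $\int|\psi_n|^2=2\pi\int f_n^2=O(n)$.
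\end{proof}

Thus the range $|u|>\delta$ contributes an exponentially small amount to each Fourier integral in Section 3. We discard it there without further comment.

\section{Optimal Quantities under Moment Conditions}

The demands in this section need not be balanced. Their variance, when finite, is denoted by $\sigma^2$. Rescaling the demand changes neither $\tau$ nor $\lambda$, so in the proofs we take $\sigma=1$. Let $\Phi$ be the standard normal cdf.

\begin{theorem}\label{below}
If $0<\tau<1/2$ and $\sigma<\infty$, then $X_n\sim\sigma\Phi^{-1}(1-\tau)/\sqrt n$, and $X_n$ is eventually strictly decreasing.
\end{theorem}

\begin{proof}
By the central limit theorem, $G_n(s/\sqrt n)\to1-\Phi(s)-\tau$. Hence $\sqrt nX_n\to z=\Phi^{-1}(1-\tau)>0$. Take $x=X_n$ and substitute $u=v/\sqrt n$ in (\ref{inc}). We have $n(\chi(v/\sqrt n)-1)\to-v^2/2-\ii vz$. Lemma \ref{fourier} and (\ref{chi}) justify dominated convergence, so
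\[
n\Delta_n(X_n)\to\frac1{2\pi}\int e^{-v^2/2-\ii vz}\Big(\frac{\ii v}2-z\Big)dv=-\frac{ze^{-z^2/2}}{2\sqrt{2\pi}}<0 .
\]
Lemma \ref{basic}(a) completes the proof.
\end{proof}

At the cut, the probability that the coalition runs out of stock tends to zero. A single large demand can then be the main cause of a stockout, and we have to limit its probability.

\begin{theorem}\label{at}
Let $\tau=0$ and $\sigma<\infty$, and suppose that
\begin{equation}\label{K}
K:=\limsup_{y\to\infty}\frac{y^3\,\PP(D>y)}{(\log y)^2}<4\lambda f(0)\sigma^4 .
\end{equation}
Then $X_n\sim\sigma\sqrt{(\log n)/n}$, and $X_n$ is eventually strictly decreasing.
\end{theorem}

\begin{proof}
We use the classical method of truncation and exponential tilting; see \citet{Nagaev}. Put $\alpha=\lambda f(0)$, so that $K<4\alpha$ and $G_n(x)=T_n(x)-(\alpha+o(1))x$ as $x\to0$. Let $x=x_n>0$ be any sequence with $nx^2/\log n\to w\in(0,2]$. Set
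\[
b=\frac{\sqrt{n\log n}}{20},\qquad \beta=\PP(D>b).
\]
Condition (\ref{K}) gives $\beta=O(x/n)$. A star refers to demands conditioned on $D\le b$.

\emph{Step 1: the truncated demands.} For large $n$ we have $2xb\le\frac12\log(1+b)$. By concavity of the logarithm,
\[
e^{\theta y}\le(1+y^+)^{1/2}\qquad\text{for }0\le\theta\le2x\text{ and }y\le b .
\]
By (\ref{K}), $\E(D^+)^{5/2}<\infty$. Dominated convergence now shows that the densities proportional to $e^{\theta y}f(y)\mathbf 1_{\{y\le b\}}$ satisfy the hypotheses of Lemma \ref{fourier}, uniformly in $\theta\in[0,2x]$.

In particular $\Lambda(\theta)=\log\E e^{\theta D^*}$ satisfies $\Lambda''\to1$ uniformly on $[0,2x]$. Also $\Lambda'(0)=-\E[D;D>b]/(1-\beta)=O(1/b)=o(x)$. So there is $\theta\sim x$ with $\Lambda'(\theta)=x$, and
\[
\Lambda(\theta)-\theta x=-(\tfrac12+o(1))x^2 .
\]
Let $\psi$ be the characteristic function of $D^*-x$ under the law tilted by this $\theta$. Changing measure and inverting, for $j\ge2$ we get
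\[
T_j^*(x)=e^{j(\Lambda(\theta)-\theta x)}I_j,\qquad I_j=\frac1{2\pi}\int\frac{\psi(u)^j}{\theta+\ii u}\,du .
\]
Since $\theta\sqrt n\to\infty$, Lemma \ref{fourier} gives $\theta\sqrt n\,I_n\to(2\pi)^{-1/2}$. Since $|\psi(u)-1|\le u^2$ for large $n$, it also gives $I_{n+1}-I_n=O(\theta^{-1}n^{-3/2})$. Thus $I_{n+1}/I_n=1+O(1/n)=1+o(x^2)$, and
\begin{equation}\label{star}
T_n^*(x)=n^{-w/2+o(1)},\qquad \Delta_n^*(x)=-(\tfrac12+o(1))\,x^2\,T_n^*(x).
\end{equation}

\emph{Step 2: the size of $X_n$.} Distinguish according to whether some demand exceeds $b$. For $0<\eta<1$ this gives
\[
(1-\beta)^nT_n^*(x)\le T_n(x)\le T_n^*(x)+n\PP(D>(1-\eta)nx)+n\beta\,\PP(S_{n-1}>\eta nx).
\]
The last term is $o(x)$ by Chebyshev's inequality. Using $\log(nx)\sim\frac12\log n$ and letting $\eta\to0$, we obtain
\begin{equation}\label{compare}
(1-o(1))T_n^*(x)\le T_n(x)\le T_n^*(x)+\Big(\frac K{4w^2}+o(1)\Big)x .
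\end{equation}
By (\ref{star}) and (\ref{compare}), $G_n(x)$ is eventually positive if $w<1$ and eventually negative if $w>1$. Hence $X_n\sim\sqrt{(\log n)/n}$.

\emph{Step 3: the increment.} Now take $x=X_n$, so that $w=1$ and $T_n(x)\sim\alpha x$. By (\ref{compare}), $T_n^*(x)\ge(\alpha-K/4-o(1))x$. By (\ref{star}), $\Delta_n^*(x)\le-c_0x^3$ for some $c_0>0$ and all large $n$.

It remains to remove the star. Since $|\chi-\chi^*|\le2\beta$, we have
\[
|\chi^n-(\chi^*)^n|\le2n\beta\,\big(|\chi|^{n-1}+|\chi^*|^{n-1}\big).
\]
By (\ref{chi}) and Lemma \ref{fourier}, replacing $\varphi_V=\chi^n$ by $(\chi^*)^n$ in (\ref{inc}) changes the integral by
\[
O\big(n\beta(x/\sqrt n+1/n)\big)=O(x^2/\sqrt n)=o(x^3).
\]
The new integral equals $\PP(S_n^*+D>(n+1)x)-T_n^*(x)$, with $D$ independent of $S_n^*$. It differs from $\Delta_n^*(x)$ by at most $\beta=o(x^3)$. Therefore $\Delta_n(X_n)<0$ for large $n$.
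\end{proof}

Above the cut a stockout is a large deviation. The analogous result of \citet{Mattei} for a fixed level rests on exact tail asymptotics. We use instead the entropy argument of \citet{Csiszar}, which works even if $X_\infty$ is not the mean of any exponential tilt of $D$.

\begin{theorem}\label{above}
If $\tau<0$ and $\E e^{\varepsilon D}<\infty$ for some $\varepsilon>0$, then $X_n$ is eventually strictly decreasing.
\end{theorem}

\begin{proof}
Let $\Lambda(\theta)=\log\E e^{\theta D}$ and $I(x)=\sup_{\theta\ge0}(\theta x-\Lambda(\theta))$. Cram\'er's theorem states that $n^{-1}\log T_n(x)\to-I(x)$ for $x>0$ \citep[Section 2.2.1]{Dembo}. The function $I$ is convex and finite near $X_\infty$, hence continuous there. As $T_n$ is monotone in $x$ and $X_n\to X_\infty$,
\begin{equation}\label{cramer}
-\frac{\log T_{n+1}(X_n)}{n+1}\to I(X_\infty).
\end{equation}
We have $I(X_\infty)>0$ because $\Lambda'(0+)=0<X_\infty$. The function $\theta X_\infty-\Lambda(\theta)$ is upper semicontinuous by Fatou's lemma, and it tends to $-\infty$ because $\PP(D>X_\infty)>0$. So it attains its supremum at some $\theta>0$. Put $q(y)=e^{\theta y-\Lambda(\theta)}f(y)$.

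Let $f_n$ be the density of $D_{n+1}$ given $S_{n+1}>(n+1)X_n$, that is,
\begin{equation}\label{cond}
f_n(y)=f(y)\,\frac{\PP(S_n>nX_n+X_n-y)}{T_{n+1}(X_n)} .
\end{equation}
By exchangeability its mean exceeds $X_n$, and hence $X_\infty$. The conditional law of $(D_1,\dots,D_{n+1})$ has relative entropy $-\log T_{n+1}(X_n)$ with respect to the product law. This is at least the sum of the relative entropies $\KL(f_n\|f)$ of its $n+1$ marginals. Therefore
\[
\KL(f_n\|q)=\KL(f_n\|f)-\theta\int yf_n(y)\,dy+\Lambda(\theta)\le-\frac{\log T_{n+1}(X_n)}{n+1}-I(X_\infty).
\]
By (\ref{cramer}) and Pinsker's inequality, $f_n\to q$ in $L^1$.

For $y\le X_\infty$, formula (\ref{cond}) gives $f_n(y)\le f(y)T_n(X_n)/T_{n+1}(X_n)$. Integrating over $[X_\infty-\eta,X_\infty]$ with $\eta>0$ small, we find
\[
\liminf_{n\to\infty}\frac{T_n(X_n)}{T_{n+1}(X_n)}\ge e^{I(X_\infty)-\theta\eta}>1 .
\]
So $\Delta_n(X_n)<0$ for large $n$.
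\end{proof}

When $\tau=1/2$, only asymmetry moves the quantity away from the mean. For $d=1$, the constant in the next theorem is the familiar one for the median of a sum \citep{Hall}.

\begin{theorem}\label{mean}
Let $\tau=1/2$, and suppose that $D$ has all moments and is determined by them. If $D$ is symmetric, then $X_n=0$ for all $n$. Otherwise $D$ has a first nonzero odd cumulant $\kappa_{2d+1}$, with $d\ge1$,
\[
X_n\sim\frac{(-1)^d\kappa_{2d+1}}{(2d+1)\,d!\,(2\sigma^2n)^d},
\]
and $X_n$ is eventually strictly monotone.
\end{theorem}

\begin{proof}
If $D$ is symmetric, then $G_n(0)=0$. If all odd cumulants vanish, then $D$ and $-D$ have the same moments, so $D$ is symmetric. In the remaining case write $\log\varphi=A+\ii B$ near zero. Here $A(u)\sim-u^2/2$ and $B(u)\sim bu^{2d+1}$, where $b=(-1)^d\kappa_{2d+1}/(2d+1)!$. Put $C=(2d-1)!!\,b$.

Let $x=x_n$ satisfy $n^dx\to s$, and put $\Theta(u)=B(u)-ux$. Then $\operatorname{Im}\chi^j=e^{jA}\sin(j\Theta)$. Moreover $n^{d+1/2}\Theta(v/\sqrt n)$ tends to $bv^{2d+1}-sv$, and it is $O(|v|+|v|^{2d+1})$ for $|v|\le\delta\sqrt n$. Dominated convergence in (\ref{GP}) gives
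\[
n^{d-1/2}\big(T_n(x)-\tfrac12\big)\to\frac1{2\pi}\int e^{-v^2/2}(bv^{2d}-s)\,dv=\frac{C-s}{\sqrt{2\pi}} .
\]
The integral in (\ref{G}) is $O(n^{-d})$, which is negligible on this scale. Hence $n^dX_n\to C$, as claimed.

Now take $x=X_n$. We have
\[
\operatorname{Im}(\chi^{n+1}-\chi^n)=\int_n^{n+1}e^{jA}\big(A\sin(j\Theta)+\Theta\cos(j\Theta)\big)\,dj,
\]
and the integrand is at most $e^{nA}|\Theta|(1+(n+1)|A|)$ in absolute value. Dominated convergence gives
\[
n^{d+1/2}\Delta_n(X_n)\to\frac1{2\pi}\int e^{-v^2/2}\Big(1-\frac{v^2}2\Big)(bv^{2d}-C)\,dv=-\frac{d\,C}{\sqrt{2\pi}}\ne0 .
\]
Lemma \ref{basic}(a) completes the proof.
\end{proof}

\section{Non-Monotone Optimal Quantities}

All demands constructed in this section are balanced. Let $\mathcal H$ be the set of even, compactly supported $C^\infty$ densities that are nonincreasing on $[0,\infty)$. The first example shows that the word ``eventually'' cannot be removed from Theorems \ref{below}--\ref{above}.

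\begin{theorem}\label{order}
Fix any costs with $g>\tilde g$. For every $N$ and every permutation $(i_1,\dots,i_N)$ of $(1,\dots,N)$, some density in $\mathcal H$ has $X_{i_1}<X_{i_2}<\dots<X_{i_N}$.
\end{theorem}

\begin{proof}
For the standard Cauchy density $f_0$ we have $T_n=T_1$, so all the $X_n$ equal one number $x_0>0$. Let $k$ be even and $C^\infty$, with integral zero and compact support in $\mathbb R\setminus\{0\}$. For small $|\varepsilon|$, the function $f_0+\varepsilon k$ is a positive even density that decreases on $[0,\infty)$. Its $T_n(x)$ is a polynomial in $\varepsilon$ whose coefficients are $C^1$ in $x$. At $x=x_0$ the coefficient of $\varepsilon$ is
\[
A_n(k)=n\int_0^\infty k(y)H_n(y)\,dy,
\]
where $H_n(y)=\PP(S_{n-1}>nx_0-y)+\PP(S_{n-1}>nx_0+y)$ is computed under $f_0$. By the implicit function theorem,
\begin{equation}\label{deriv}
\frac{dX_n}{d\varepsilon}\Big|_{\varepsilon=0}=\frac{tA_1(k)+pA_n(k)}{(t+p)f_0(x_0)} .
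\end{equation}

We claim that the linear map $k\mapsto(A_1(k),\dots,A_N(k))$ is onto $\mathbb R^N$. Otherwise a nontrivial combination of $H_1,\dots,H_N$ is almost everywhere constant on $(0,\infty)$. The coefficient of $H_1$ must vanish, since $H_1$ jumps at $x_0$ and the others are continuous. For $n\ge2$,
\[
H_n'(y)=\frac{n-1}\pi\left(\frac1{(y-nx_0)^2+(n-1)^2}-\frac1{(y+nx_0)^2+(n-1)^2}\right).
\]
This rational function has a pole at $nx_0+\ii(n-1)$, and none of the others does. So all the coefficients vanish, which proves the claim.

The $N$ derivatives in (\ref{deriv}) can therefore be prescribed freely, and a small $\varepsilon>0$ gives the required strict order. Multiply $f_0+\varepsilon k$ by $h(y/L)$, where $h\in\mathcal H$, and normalize. The result is in $\mathcal H$, and by Lemma \ref{basic}(c) it has the same order when $L$ is large.
\end{proof}

Infinitely many reversals come from rare demand shocks on widely separated scales. Let $h$ and $k$ be smooth even regular densities with compact support, where $k$ is positive exactly on $(-1,1)$. Let $U$ have density $k$. A \emph{shock} of probability $m$ and size $a\ge1$ replaces $h$ by
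\begin{equation}\label{shock}
(1-m)h(y)+\frac ma\,k\Big(\frac ya\Big).
\end{equation}
Write $T_n^h$ for the tail under $h$, and $T_n$ for the tail under (\ref{shock}). Suppose that $h$ and $k$ are fixed, while $n\to\infty$, $nm\to0$, $n/a^2\to0$ and $nx/a\to q$. Then
\begin{equation}\label{one}
T_n(x)=(1-m)^nT_n^h(x)+\big(\PP(U>q)+o(1)\big)nm .
\end{equation}
Indeed, two or more shocks occur with probability $O((nm)^2)$. Exactly one occurs with probability asymptotic to $nm$, and given this event $S_n/a$ converges in law to $U$.

A \emph{weight} is a nondecreasing function $\Psi:[0,\infty)\to[1,\infty)$.

\begin{theorem}\label{osc}
Fix any costs with $g>\tilde g$. Let $\Psi$ be a weight for which the following expression has lower limit zero as $y\to\infty$:
\[
\frac{\Psi(y)}{y^2}\ \text{ if }t<2\tilde g,\qquad
\frac{\Psi(y)(\log y)^2}{y^3}\ \text{ if }t=2\tilde g,\qquad
\frac{\log\Psi(y)}y\ \text{ if }t>2\tilde g .
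\]
Arbitrarily close in $L^1$ to any member of $\mathcal H$ there is a positive, even, unimodal, regular $C^\infty$ density with $\E\Psi(|D|)<\infty$ such that, for every integer $j\ge2$,
\begin{equation}\label{ratio}
\limsup_{n\to\infty}\frac{X_{jn}-X_\infty}{X_n-X_\infty}=
\begin{cases}\infty&\text{if }t<2\tilde g,\\ j&\text{if }t\ge2\tilde g.\end{cases}
\end{equation}
In particular, $X_n$ is not eventually monotone. No regular balanced demand gives a larger value in (\ref{ratio}).
\end{theorem}

\begin{proof}
Replacing $\Psi(y)$ by $\Psi(y)+y$ preserves the hypothesis, so assume $\Psi(y)\ge y$. Fix $h,k\in\mathcal H$ and $j\ge2$, and let $a\to\infty$ along a sequence realizing the lower limit. We first choose $m$ and $n\to\infty$ so that $m\Psi(a)\to0$ and, under (\ref{shock}), the ratio in (\ref{ratio}) tends to the stated value. Since $m\to0$, the density (\ref{shock}) tends to $h$ uniformly and in $L^1$.

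\emph{Below the cut.} Let $\omega\to\infty$ so slowly that $\omega\le\sqrt a$ and $\omega\Psi(a)/a^2\to0$. Define $s_0>0$ by $(1-e^{-s_0})/2=\tau$, and take
\[
m=\omega/a^2,\qquad n=\lceil3s_0/(4m)\rceil .
\]
Then $n/a^2\to0$ and $a/n\to0$. For $i\in\{1,j\}$, the variable $S_{in}/a$ converges in law to a compound Poisson variable $Z_i$ with intensity $3is_0/4$ and jumps distributed as $U$. By symmetry $\PP(Z_i>0)=(1-e^{-3is_0/4})/2$, so
\[
\PP(Z_1>0)<\tau<\PP(Z_j>0).
\]
For $s>0$ we have $G_{in}(sa/(in))\to\PP(Z_i>s)-\tau$. It follows that $nX_n/a\to0$, while $jnX_{jn}/a$ stays bounded away from zero. As $X_n>0$, the ratio tends to infinity.

\emph{At the cut.} Take
\[
m=\frac{\omega^5(\log a)^2}{a^3},\qquad n=\Big\lceil\frac{a^2}{\omega^3\log a}\Big\rceil,
\]
where $\omega\to\infty$ so slowly that $\omega\le\log a$ and $m\Psi(a)\to0$. For fixed $s>0$ put $x=snm$. Then
\[
nm\sim\frac{\omega^2\log a}a,\qquad \frac{nx}a\sim\frac s\omega,\qquad nx^2\sim s^2\omega\log a .
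\]
For $i\in\{1,j\}$, Hoeffding's inequality gives $T_{in}^h(x)=o(1/a)=o(nm)$. By (\ref{G2}) and (\ref{one}),
\[
G_{in}(snm)=\big(i/2-\lambda h(0)s+o(1)\big)nm .
\]
Hence $X_{in}\sim inm/(2\lambda h(0))$, and the ratio tends to $j$.

\emph{Above the cut.} Take
\[
m=\frac1{a^2\Psi(a)},\qquad L=\log(1/m),\qquad n=\lceil\sqrt{aL}\,\rceil .
\]
Since $L=o(a)$, we have $n/a\to0$, $n/L\to\infty$ and $nm\to0$. The value of $X_\infty$ under (\ref{shock}) tends to its value $x_0>0$ under $h$. For $x=X_\infty+snm$, Hoeffding's inequality gives $T_{in}^h(x)\le e^{-c_0n}=o(m)$ for some $c_0>0$. By (\ref{G2}) and (\ref{one}),
\[
G_{in}(X_\infty+snm)=\big(i/2-\lambda h(x_0)s+o(1)\big)nm .
\]
Again the ratio tends to $j$.

\emph{Iteration.} Consider the pairs $(j,M)$ with $M$ a positive rational below the right side of (\ref{ratio}). List them as $(j_l,M_l)$, $l\ge1$, with each pair appearing infinitely often. Start from the given member of $\mathcal H$. At stage $l$ apply a shock with $a_l>l$ and $m_l\Psi(a_l)<2^{-l}$, so that
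\[
X_{j_ln_l}-X_\infty>M_l(X_{n_l}-X_\infty)\quad\text{for some }n_l>l .
\]
The density remains in $\mathcal H$. By Lemma \ref{basic}(c), each of these inequalities holds for all even regular densities in some $L^1$ neighborhood. Choose the probabilities $m_l$ to decrease fast enough that the limit $f$ lies in all these neighborhoods and is as close as desired to the initial density.

This $f$ is a countable mixture of the initial density and the densities $k(y/a_l)/a_l$. So it is bounded, positive, even, unimodal and $C^\infty$. Also $\E|D|\le\E\Psi(|D|)<\infty$. This proves the lower bound in (\ref{ratio}), which rules out an eventually nonincreasing sequence. Lemma \ref{basic}(b) rules out an eventually nondecreasing one.

\emph{The upper bound.} Consider any regular demand with $\tau\le0$. Splitting the demands into $j$ blocks gives $T_{jn}\le jT_n$. If $X_{jn}\ge X_n$, then (\ref{G2}) yields
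\[
\lambda\int_{X_\infty}^{X_{jn}}f=T_{jn}(X_{jn})\le jT_n(X_n)=j\lambda\int_{X_\infty}^{X_n}f .
\]
Since $f$ is continuous and positive at $X_\infty$, the upper limit in (\ref{ratio}) is at most $j$.
\end{proof}

The starting density may be a smooth truncation of the normal, so these examples come arbitrarily close in total variation to the demands of \citet{HKH}. It may also be the density of Theorem \ref{order}. One demand then has both a prescribed initial order and infinitely many reversals.

If we give up unimodality, shocks also show that the constant in (\ref{K}) is exact.

\begin{theorem}\label{constant}
If $t=2\tilde g$, there is an even regular $C^\infty$ density with finite variance and $K=4\lambda f(0)\sigma^4$ for which $X_n$ is not eventually monotone.
\end{theorem}

\begin{proof}
Let $h$ be as in (\ref{shock}), with variance $\sigma_h^2$, and put $\alpha=\lambda h(0)$. Fix $\eta>0$ and let $q=(1+\eta/2)/(1+\eta)$. Choose $k$ so concentrated near $\pm1$ that $2\PP(U>q)>q$. As $n\to\infty$, set $\xi=\sigma_h\sqrt{(\log n)/n}$ and
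\[
m=\frac{2\alpha\xi}n,\qquad a=(1+\eta)^2n\xi,\qquad n'=\lceil(1+\eta)n\rceil,\qquad x=\Big(1+\frac\eta2\Big)\xi .
\]
By Chernoff's bound, $T_n^h(x)$ and $T_{n'}^h(x)$ are at most $n^{-(1+\eta/2)^2/2+o(1)}=o(\xi)$. Since $n'x/a\to q$, formula (\ref{one}) gives
\[
T_n(x)\le(\alpha+o(1))\xi,\qquad T_{n'}(x)\sim2\alpha(1+\eta)\PP(U>q)\,\xi .
\]
The term $\lambda\int_0^x f$ in (\ref{G}) is asymptotic to $\alpha(1+\eta/2)\xi$, so it eventually lies strictly between these two tails. Hence $X_n<x<X_{n'}$ for large $n$. In addition,
\begin{equation}\label{size}
ma^2\to0,\qquad \frac m2\cdot\frac{a^3}{(\log a)^2}\to4\alpha\sigma_h^4(1+\eta)^6 .
\end{equation}

Iterate as in Theorem \ref{osc}, using $\eta=1/l$ at stage $l$. Take $n$ so large that the earlier inequalities survive in the limit, that $a_l>2a_{l-1}$, $m_la_l^2<2^{-l}$ and $m_l<2^{-l}m_{l-1}$, and that the second limit in (\ref{size}) is attained within $1/l$. Also make the added term in (\ref{shock}) and its first $l$ derivatives smaller than $2^{-l}$.

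The limit $f$ is even, regular and $C^\infty$, and its quantities are not eventually monotone. Its variance and its value at zero are the limits of those at the finite stages. For large $l$ and $a_{l-1}\le y<a_l$,
\[
\PP(D>y)\le\tfrac12\sum_{i\ge l}m_i\sim\tfrac12m_l .
\]
Since $y^3/(\log y)^2$ is eventually increasing, $K\le4\lambda f(0)\sigma^4$. Theorem \ref{at} excludes strict inequality.
\end{proof}

For mean games we hide an asymmetry at low frequencies, where only large coalitions detect it.

\begin{theorem}\label{cross}
Let $g=\tilde g$, and let $\Psi$ be a weight with $\int_1^\infty y^{-2}\log\Psi(y)\,dy<\infty$. There is a positive, balanced, regular $C^\infty$ density with $\E\Psi(|D|)<\infty$ for which $X_n>0$ infinitely often and $X_n<0$ infinitely often.
\end{theorem}

\begin{proof}
Put $V(y)=(1+y)^4\Psi(y)$ and $W(y)=V(y+2)$. Convolve $1/V(|y|+1)$ with a member of $\mathcal H$ supported in $[-1,1]$, and normalize. This gives an even $C^\infty$ density $h$ and a constant $c_0>0$ with
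\[
c_0/W(|y|)\le h(y)\le c_0/V(|y|).
\]
In particular $\int(1+y^2)\Psi(|y|)h(y)\,dy<\infty$.

For every $\eta>0$ there is an even continuous density $\varpi$, supported in $[-\eta,\eta]$, whose characteristic function $w$ satisfies $|w|\le Ch$ for some $C$. This is a construction of \citet{Ingham}, which we recall. Let $y_i=\inf\{y\ge1:\log W(y)\ge i\}$. Then
\[
\sum_{i\ge1}\frac1{y_i}\le\int_1^\infty\frac{\log W(y)}{y^2}\,dy<\infty .
\]
Choose $i_0$ with $\sum_{i\ge i_0}e/y_i\le\eta$. Let $\varpi$ be the density of the sum of independent uniform variables on $[-e/y_i,e/y_i]$, $i\ge i_0$. For $|y|\ge1$, at least $\log W(|y|)-i_0$ factors of $w(y)$ have modulus at most $1/e$. Thus $|w(y)|\le e^{i_0}/W(|y|)$ there, as needed.

Now suppose that $h_0\ge h/2$ is a bounded $C^\infty$ density with mean and median zero, whose characteristic function $\varphi_0$ is real on some interval $[-\delta,\delta]$. Let $\zeta=\sup_{|u|\ge\delta}|\varphi_0(u)|<1$. Choose $\zeta_1\in(\zeta,1)$, and then $\eta<\delta/3$ such that $\varphi_0\ge\zeta_1$ on $[0,3\eta]$. Define
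\[
k(y)=w(y)\big(\sin(2\eta y)-A\sin(2\delta y)\big).
\]
Its Fourier transform is $\ii q$, where $q$ is odd and
\[
q(u)=\pi\varpi(u-2\eta)-\pi A\varpi(u-2\delta)\qquad(u>0).
\]
Choose $A$ so that $\int_0^\infty q(u)u^{-1}du=0$.

For large $n$, the function $h_1=h_0\pm n^{-2}k$ is positive. Its Fourier transform agrees with $\varphi_0$ on $[-\eta,\eta]$. So it is a density with mean zero whose characteristic function is again real near zero. Its median is zero by (\ref{GP}) and the choice of $A$. Under $h_1$, formula (\ref{GP}) gives
\[
\pi\big(T_n(0)-\tfrac12\big)=\int_\eta^{3\eta}\operatorname{Im}\big(\varphi_0(u)\pm\ii n^{-2}q(u)\big)^n\frac{du}u+O\big((\zeta+o(1))^{n-2}\big).
\]
The error term comes from $u\ge\delta$, where we use Plancherel's identity. On $[\eta,3\eta]$ we have $q\ge0$. For large $n$, the imaginary part there has the chosen sign and absolute value at least $\zeta_1^nq(u)/(2n)$. The integral therefore dominates the error. So $X_n$, which has the sign of $G_n(0)=T_n(0)-1/2$, has the chosen sign.

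Start from $h$ and repeat this step with alternating signs. At stage $l\ge1$ take $n>l$ so large that $|n^{-2}k|\le2^{-l-1}h$, that the first $l$ derivatives of $n^{-2}k$ are smaller than $2^{-l}$, and that the earlier signs survive in the limit. The derivative bounds can be met because $\varpi$ has compact support. The limit $f$ is $C^\infty$ and satisfies $h/2\le f\le3h/2$. By dominated convergence it is a density with mean and median zero, and it has the stated properties.
\end{proof}

\section{Exact Moment Conditions}

Fix the costs. Call a weight $\Psi$ \emph{sufficient} if $X_n$ is eventually monotone for every regular balanced demand with $\E\Psi(|D-\mu|)<\infty$. We can now state the main result.

\begin{theorem}\label{main}
A weight $\Psi$ is sufficient if and only if it meets the condition in the table, with lower limits taken as $y\to\infty$. In the last row, the ``if'' part assumes that $\log\Psi(e^s)$ is convex for large $s$. For under-mean games, the first three rows hold with $g$ in place of $\tilde g$.
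\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{cc|l}
Game & Transportation cost & Condition on $\Psi$\\ \hline\hline
Over-mean & $t<2\tilde g$ & $\liminf\Psi(y)/y^2>0$\\
Over-mean & $t=2\tilde g$ & $\liminf\Psi(y)(\log y)^2/y^3>0$\\
Over-mean & $t>2\tilde g$ & $\liminf(\log\Psi(y))/y>0$\\ \hline
Mean & any & $\int_1^\infty y^{-2}\log\Psi(y)\,dy=\infty$
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
Necessity follows from Theorems \ref{osc} and \ref{cross}. Sufficiency in the first and third rows follows from Theorems \ref{below} and \ref{above}. In the second row the variance is finite, and $\Psi(y)\PP(D>y)\to0$ gives $K=0$. So Theorem \ref{at} applies. The under-mean case follows by the reflection in Section 2.

For the last row, by Theorem \ref{mean} it is enough to show that $D$ is determined by its moments. This is classical \citep[see][]{Koosis}, and we include the short argument. Let $\omega(s)=\log\Psi(e^s)$ be convex on an open half-line containing $s_0$, with right derivative $\omega'$. The hypothesis gives $\int_{s_0}^\infty\omega'(s)e^{-s}ds=\infty$, so $\omega'$ is unbounded. Put $s_j=\inf\{s\ge s_0:\omega'(s)\ge j\}$. Then $js-\omega(s)\le js_j$ for all $s$, and hence $\E|D|^j\le e^{js_j}\E\Psi(|D|)$. Moreover
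\[
\sum_{j\ge1}e^{-s_j}=\int_{s_0}^\infty\lfloor\omega'(s)\rfloor e^{-s}ds=\infty .
\]
As $s_j$ is nondecreasing, $\sum_j(\E D^{2j})^{-1/(2j)}=\infty$. This is Carleman's condition, which implies that the moments determine the law.
\end{proof}

\subsection{Interpretation of the Moment Conditions}

A new member helps to average out ordinary fluctuations, but is also one more place where an exceptional demand can occur. Below the cut, the coalition accepts a stockout probability close to $\tau>0$, and a finite variance is enough for averaging to prevail. At the cut, under (\ref{K}), that probability has order $\sqrt{(\log n)/n}$. A single demand of size about $\sqrt{n\log n}$ competes with it, which produces the scale $y^3/(\log y)^2$. Above the cut, ordinary fluctuations cause a stockout only with exponentially small probability, and far rarer shocks can decide the direction in which $X_n$ moves. For example, $\Psi(y)=e^{\sqrt y}$ makes every power moment finite, yet it is sufficient neither above the cut nor in mean games.

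By (\ref{G}), the stockout probability $T_n(X_n)$ of the coalition always moves in the same direction as $X_n$. Its monotonicity for normal demands is equivalent to Theorem 4 of \citet{HKH}. Theorems \ref{order} and \ref{main} therefore delimit that result as well as their Theorem 3.

Theorem \ref{main} concerns what a moment condition can guarantee. A particular law may fail the condition and still have monotone quantities, as symmetric stable laws of index between one and two do. The examples with infinitely many reversals have two unbounded tails, like the normal law, while those of Theorem \ref{order} can be shifted to be nonnegative. We have not treated correlated demands.

\end{document}
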